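\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ok}{\mathcal{O}_{\Omega}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Observability of Dissipative Systems\\ with Random Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanandaji, Wakin, and Vincent proved that $M$ random measurements at each of $K$ times suffice to recover an $S$-sparse initial state in dimension $N$ once $MK$ is of order $S\log(N/S)$. Their theorem requires a unitary state transition matrix and a new measurement matrix at every time. We reach this rate for dissipative systems. For every symmetric transition matrix, whatever its condition number, and one time-invariant random measurement matrix, an explicit temporal filter gives the observability matrix the Restricted Isometry Property (RIP) once $MK\gtrsim\mu S\log(eN/S)$ and $M\gtrsim\log(2K)$. Here $\mu$ measures the clustering of the spectrum. For independent measurement matrices we extend the original theorem to arbitrary transition matrices, with $K$ replaced by an effective horizon. Both results are sharp for diffusion on a large $d$-dimensional grid with step size $h$. With independent matrices, the threshold for $\ell_1$ recovery is $M\asymp S\log(eN/S)/\min(K,1/h)$. With a time-invariant matrix it is $M\asymp S\log(eN/S)/K$, except in dimension two, where an extra factor $\log(eK)$ is necessary and sufficient.
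\end{abstract}

\section{Introduction}

This paper asks when a longer observation time can replace sensors in the recovery of a sparse initial state, for systems that do not conserve energy.

\subsection{Measurement Burdens for Dissipative Systems}

Let $x_k=Ax_{k-1}$ and $y_k=C_kx_k$, with $A\in\R^{N\times N}$ and $C_k\in\R^{M\times N}$. Stacking the outputs at a set $\Omega$ of $K$ times gives
\[
y_\Omega=\ok x_0,\qquad \ok:=\big[C_kA^k\big]_{k\in\Omega}\in\R^{MK\times N}.
\]
We want to find $x_0$ when $MK\ll N$ and $x_0$ is $S$-sparse, that is, has at most $S$ nonzero entries. Write
\[
L:=S\log(eN/S).
\]

The main results of Sanandaji, Wakin, and Vincent~\cite[Theorems 1 and 2]{swv} concern independent Gaussian $C_k$. For unitary $A$, order $L$ measurements suffice in total, however they are divided between sensors and times. For $A=aU$ with $U$ unitary and $|a|<1$, their condition becomes $MK\gtrsim((1-a^2)K+a^2)L$, so that $M$ cannot fall below order $(1-a^2)L$. Their extension to symmetric $A$ assumes that the leading eigenvectors already form a restricted isometry. As they point out, it does not cover their case study, which is diffusion.

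\subsection{Compressive Sensing and Sub-Gaussian Measurements}

We say that \emph{recovery succeeds} if every $S$-sparse $x_0$ is the unique solution of
\begin{equation}
\min\|x\|_1\quad\text{subject to}\quad\ok x=\ok x_0 .
\label{eq:bp}
\end{equation}
Let $\Sigma_S$ be the set of $S$-sparse unit vectors.

\begin{definition}
A matrix $\Psi$ has the RIP of order $S$ with constant $\delta$ if $|\|\Psi x\|_2^2-1|\le\delta$ for all $x\in\Sigma_S$.
\end{definition}

The RIP of order $2S$ with $\delta<\sqrt2-1$ gives exact and stable $\ell_1$ recovery~\cite{candes}. Conversely, a matrix for which $\ell_1$-minimization recovers all $2s$-sparse vectors has at least
\begin{equation}
s\log(N/4s)/\log9
\label{eq:universal}
\end{equation}
rows~\cite[Theorem 10.11]{fr}.

A random matrix $C$ with $M$ rows is called \emph{sub-Gaussian} if the entries of $\sqrt M\,C$ are independent, with mean zero, variance one, and sub-Gaussian norm $\|\cdot\|_{\psi_2}$ at most $\psi$. It is \emph{Gaussian} if these entries are standard normal. The letter $c$ denotes positive constants that depend only on $\psi$ and may change from line to line. We write $\|\cdot\|$ for the operator norm and $e_j$ for the coordinate vectors.

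\subsection{Observability from Filtered, Compressive Measurements}

A \emph{filter} is a deterministic real matrix $F$ with $K$ columns. It combines the readings of each sensor over time and produces the \emph{filtered observability matrix}
\[
\Psi:=(F\otimes I_M)\,\ok .
\]
Filtering needs no extra measurements. Every point feasible for~\eqref{eq:bp} satisfies $\Psi x=\Psi x_0$, so a recovery guarantee for $\Psi$ applies to~\eqref{eq:bp} itself.

Section~\ref{sec:rip} states two such guarantees. Theorem~\ref{thm:indep} treats independent $C_k$ and arbitrary $A$, and contains~\cite[Theorems 1 and 2]{swv} up to the numerical constant. Theorem~\ref{thm:ident}, our main result, removes both unitarity and independence. Section~\ref{sec:com} derives them from concentration inequalities. Section~\ref{sec:diff} proves matching lower bounds for diffusion. These show that redrawing the measurement matrix, which is the favorable case in~\cite{swv}, can cost a factor polynomial in $N$.

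\subsection{Related Work}

The closest successors of~\cite{swv} are due to Joseph and Murthy~\cite{jm18,jm19}. They strengthen its bounds and, in~\cite{jm19}, give RIP conditions for an arbitrary nonzero $A$. These concern the unfiltered observability matrix, so they are useful when $\sum_k(A^k)^TA^k$ acts almost as a scalar on sparse vectors. Our theorems do not need this property. Theorem~\ref{thm:diff} shows that, for diffusion, no analysis of independent Gaussian matrices can reach the rate of Theorem~\ref{thm:ident}. Dai and Y\"uksel~\cite{dy} give other conditions for noiseless sparse observability.

Krahmer, Mendelson, and Rauhut~\cite{kmr} developed the chaos bounds that yield the RIP for random circulant matrices. The method has been applied to block diagonal matrices~\cite{eyrw}, multi-sensor systems~\cite{ca}, and unitary group orbits~\cite{fg}, with about $S\log^2S\log^2N$ measurements. We use it for very small $M$. Our principal conditions have no such multiplicative loss. The effective horizon in Theorem~\ref{thm:indep} is a restricted eigenvalue, as in the work of Rudelson and Zhou~\cite{rz} on identically distributed rows.

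The exchange of sensors for time in diffusion was studied by Lu and Vetterli~\cite{lv} and is the theme of dynamical sampling, where Krylov spaces are a standard tool~\cite{ak}. Huang et al.~\cite{hlty} prove RIP results for random space-time samples of states that are sparse in the eigenbasis of $A$. Our states are sparse in space.

Several ideas in the proofs are borrowed. The link between random walks and Chebyshev polynomials is that of Carne~\cite{carne}. Rounding frequencies and expanding the error in a Taylor series is a device from nonuniform Fourier transforms~\cite{ad}. Bounding a maximum by the information in its maximizer goes back to Russo and Zou~\cite{russo}. The lower bounds use the $\ell_1$ quotient property~\cite{woj}.

\section{Restricted Isometry Property and the Filtered Observability Matrix}
\label{sec:rip}

Throughout, $\delta,\nu\in(0,1)$. We begin with independent measurement matrices and diagonal filters. Let $\mathcal T_S:=\{x:\|x\|_1\le3\sqrt S\|x\|_2\}$, a cone that contains all $S$-sparse vectors.

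\begin{theorem}
\label{thm:indep}
Let $A$ and $\Omega$ be arbitrary, and let the $C_k$ be independent and sub-Gaussian. Choose weights $w_k\ge0$ such that all columns of $B_k:=w_kA^k$ have norm at most one. Set $F=\operatorname{diag}(w_k)$ and
\[
\|x\|_\Omega^2:=\sum_{k\in\Omega}\|B_kx\|_2^2,\qquad
K_*:=\min_{0\ne x\in\mathcal T_S}\frac{\|x\|_\Omega^2}{\|x\|_2^2},\qquad
\beta:=\max_k\|B_k\|^2 .
\]
Suppose that $K_*>0$ and that one of the following holds:
\begin{itemize}
\item[(a)] $MK_*\ge c\delta^{-2}L$ and $M\ge c\delta^{-2}\log(2K/\nu)$;
\item[(b)] $MK_*\ge c\delta^{-2}\beta\,(L+\log(2/\nu))$.
\end{itemize}
Then, with probability at least $1-\nu$, recovery succeeds and
\begin{equation}
(1-\delta)\|x\|_\Omega^2\le\|\Psi x\|_2^2\le(1+\delta)\|x\|_\Omega^2\qquad\text{for all }x\in\mathcal T_S .
\label{eq:cone}
\end{equation}
\end{theorem}
\textbf{Proof} See Section~\ref{sec:indep}. \done

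We call $K_*$ the \emph{effective horizon}. For $A=aU$, $\Omega=\{0,\dots,K-1\}$, and $0<|a|\le1$, unit weights give $\beta=1$ and $K_*=\sum_ka^{2k}\ge K/((1-a^2)K+a^2)$. The weights $|a|^{-(K-1)}$ give the corresponding bound for $|a|>1$. Thus (b) yields~\cite[Theorem 1]{swv} without its term $S\log(42/\delta)$. The weights $|a|^{-k}$ give $K_*=K$ for every $a\neq0$ and every $\Omega$, which extends~\cite[Theorem 2]{swv}. If $A$ has condition number $\kappa$, the weights $\|A\|^{-k}$ give $\beta\le1$ and $K_*\ge\sum_{k\in\Omega}\kappa^{-2k}$.

Condition (a) also allows growth. Take the shear $A=I+uv^T$, with $u,v$ orthonormal, and $K\le1/\|v\|_\infty$ consecutive times starting at zero. The weights $w_k=1/2$ are admissible. Since $\sum_{k<K}(1+kt)^2\ge K/4$ for all real $t$, we have $K_*\ge K/16$, although $\|A^k\|\ge k$.

For diffusion, the effective horizon stops growing with $K$. To go further we keep the measurement matrix fixed, so that filtering gives access to $Cq(A)x_0$ for every polynomial $q$ of degree below $K$. We consider two classes of systems, with $\alpha\in\R$ and $a>0$:
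\begin{itemize}
\item[(U)] $A=\alpha I+aU$, where $U$ is real and unitary;
\item[(S)] $A=\alpha I+a\tA$, where $\tA$ is symmetric and $\|\tA\|\le1$. Here we set $U:=\exp(\mathrm i\arccos\tA)$.
\end{itemize}
Every symmetric matrix has the form (S).

\begin{definition}
Let $P_{\mathcal I}$ be the spectral projection of $U$ for an arc $\mathcal I$ of the unit circle. The \emph{spectral coherence} is
\[
\mu:=K\max_j\max_{\mathcal I}\|P_{\mathcal I}e_j\|_2^2\in[1,K],
\]
where $\mathcal I$ ranges over half-open arcs of length $2\pi/K$.
\end{definition}

\begin{theorem}
\label{thm:ident}
Let $A$ have the form (U) or (S), let $\Omega=\{0,\dots,K-1\}$, and let $C_k=C$ for one sub-Gaussian matrix $C$. Put $\mu_\delta:=\mu$ in case (U) and $\mu_\delta:=\mu\log(2/\delta)$ in case (S). Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $MK\ge c\delta^{-2}\mu_\delta L$ and $M\ge c\delta^{-2}\log(2K/\nu)$;
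\item[(b)] $MK\ge c\delta^{-2}\mu_\delta S\big(\log^2(2S)\log(2K)\log(2N)+\log(2/\nu)\big)$.
\end{itemize}
Then there is an explicit filter, depending only on the class and on $\alpha,a,K,\delta$, such that $\Psi$ has the RIP of order $S$ with constant $\delta$ with probability at least $1-\nu$.
\end{theorem}
\textbf{Proof} See Section~\ref{sec:ident}. \done

The condition number of $A$ does not appear, and $A$ may be singular. Condition (b) allows a single sensor. Some factor such as $\mu$ is needed, because $\ok$ has rank at most $M$ when $A=I$. For planar diffusion, Theorem~\ref{thm:diff} shows that this factor has exactly the right order.

The filter has a cost in the presence of noise. An error $\varepsilon$ in $y_\Omega$ enters the usual stability bounds as $\|F\|\|\varepsilon\|_2$, and $\|F\|$ can grow exponentially in $K$. A loss of this kind is unavoidable. Let $A$ be symmetric with $\|A\|\le1$, and let $k_0=\lfloor(S-1)/M\rfloor$. By counting dimensions, some $x\in\Sigma_S$ has $CA^kx=0$ for all $k<k_0$. If $X_k$ is a simple random walk and $T_k$ are the Chebyshev polynomials, then $A^k=\E\,T_{|X_k|}(A)$~\cite{carne}. Hoeffding's inequality now gives
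\[
\|\ok x\|_2\le2\sqrt K\,\|C\|\exp(-k_0^2/2K).
\]
When $MK\asymp L$ and $M\le S/2$, the exponent has order $K/\log^2(eN/S)$.

\section{Uniform Concentration Inequalities and the Observability Matrix}
\label{sec:com}

The proofs in~\cite{swv} combine a bound for one state with a union bound, so they are governed by the worst sparse state. We use a uniform inequality whose leading term involves only the coordinate states $e_j$.

\subsection{Independent Random Measurement Matrices}
\label{sec:indep}

Fix an integer $1\le s\le N$, a compact set $T\subset\R^N$, and real matrices $B_1,\dots,B_K$ of equal size such that
\begin{equation}
\|x\|_2\le1,\quad\|x\|_1\le\sqrt s,\quad\sum_k\|B_kx\|_2^2\le1\quad(x\in T),\qquad\max_{k,j}\|B_ke_j\|_2^2\le\eta .
\label{eq:setting}
\end{equation}
Let $\beta=\max_k\|B_k\|^2$. For $p\ge1$ define $\phi(D):=\sqrt{D/M}+D/M$ and
\begin{align*}
D_1&:=\eta s\log(eN/s)+\log(2K)+p,\\
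D_2&:=\beta\big(s\log(eN/s)+p\big),\\
D_3&:=\eta s\big(\log^2(2s)\log(2K)\log(2N)+p\big).
\end{align*}

\begin{theorem}
\label{thm:com}
Assume~\eqref{eq:setting}, and let $C_1,\dots,C_K$ be independent sub-Gaussian matrices with $M$ rows. Then
\[
\Big\|\sup_{x\in T}\Big|\sum_k\big(\|C_kB_kx\|_2^2-\|B_kx\|_2^2\big)\Big|\Big\|_{L^p}\le c\,\phi(D)
\]
for $D=D_1$ and for $D=D_2$. If $T\subset\Sigma_s$, it also holds for $D=D_3$.
\end{theorem}
\textbf{Proof} See Appendix B. \done

\textbf{Proof of Theorem~\ref{thm:indep}}
Apply Theorem~\ref{thm:com} to the matrices $B_k/\sqrt{K_*}$ and the set $T=\{x\in\mathcal T_S:\|x\|_\Omega^2=K_*\}$. Condition~\eqref{eq:setting} holds with $s=\min(9S,N)$ and $\eta=1/K_*$, and $s\log(eN/s)\le9L$. Take $p=\log(e/\nu)$, and use $D_1$ under (a) and $D_2$ under (b). The $L^p$ norm is then at most $\delta/e$. Markov's inequality and homogeneity give~\eqref{eq:cone} with probability at least $1-\nu$.

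Let $|J|\le S$. If $x\notin\mathcal T_S$, then $3\sqrt S\|x_J\|_2\le\|x\|_1\le\sqrt S\|x_J\|_2+\|x_{J^c}\|_1$. Together with~\eqref{eq:cone}, this shows that every $x$ satisfies
\[
\|x_J\|_2\le\frac{\|x_{J^c}\|_1}{2\sqrt S}+\frac{\|\Psi x\|_2}{\sqrt{(1-\delta)K_*}} .
\]
This is the robust null space property, which implies exact and stable recovery~\cite[Theorem 4.22]{fr}. \done

\subsection{Identical Random Measurement Matrices}
\label{sec:ident}

When $C_k=C$, different times are no longer independent. For Gaussian sensors, however, different spectral bands are independent, and we apply Theorem~\ref{thm:com} to these bands.

\subsubsection{From Times to Spectral Bands}

For an integer $K_0\ge2$ put $\omega:=e^{2\pi\mathrm i/K_0}$ and
\[
\rho_k:=\frac2{K_0}\sin^2\frac{\pi k}{K_0}\quad(0\le k<K_0),\qquad\text{so that }\sum_k\rho_k=1 .
\]
Given a complex unitary $U$, let $P_l$ ($l\in\mathbb Z_{K_0}$) be its spectral projection for the half-open arc of length $2\pi/K_0$ centered at $\omega^l$. Real parts of matrices are taken entrywise.

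\begin{lemma}
\label{lem:bands}
Let $H$ be a real matrix that commutes with $U$, with $\|H\|\le11$. Let $C$ be sub-Gaussian, and let $\Psi$ have the blocks $\sqrt{\rho_k}\,C\re(U^k)H$, $0\le k<K_0$. Then
\[
\Big\|\sup_{x\in\Sigma_S}\big|\|\Psi x\|_2^2-\E\|\Psi x\|_2^2\big|\Big\|_{L^p}\le c\,\phi(\min(D_1,D_3)),
\]
where $D_1,D_3$ are evaluated with $s=S$, with $K_0$ in place of $K$, and with $\eta=\max_{l,j}\|P_le_j\|_2^2$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:bands}}
Write $[\![X]\!]:=\|\sup_{x\in\Sigma_S}|X(x)|\|_{L^p}$.

\emph{Step 1: Gaussian decoupling.} This step follows~\cite{kmr}. We have $\|\Psi x\|_2^2=\xi^TQ\xi$, where $\xi$ lists the entries of $\sqrt M\,C$ and $Q=Q(x)$ is symmetric. Let $\xi'$ be an independent copy of $\xi$, and let $g,g'$ be independent standard Gaussian vectors. Decoupling~\cite[Theorem 8.11]{fr}, followed by symmetrization and tail comparison~\cite[Lemma 4.6]{lt} in each of $\xi,\xi'$, gives
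\[
\Big[\!\!\Big[\sum_{i\ne j}Q_{ij}\xi_i\xi_j\Big]\!\!\Big]\le4[\![\xi^TQ\xi']\!]\le c[\![g^TQg']\!].
\]
The tail of $\xi_i^2$ is dominated, up to constants, by that of $|g_ig_i'|$. The same comparison therefore gives $[\![\sum_iQ_{ii}(\xi_i^2-1)]\!]\le c[\![\sum_iQ_{ii}g_ig_i']\!]$. The last sum is the average of $\sum_{i,j}Q_{ij}\epsilon_i\epsilon_jg_ig_j'$ over independent signs $\epsilon_i$, so its norm is at most $[\![g^TQg']\!]$.

We may thus bound $\sum_k\rho_k\langle\re(CU^kHx),\re(C'U^kHx)\rangle$, with $C,C'$ independent and Gaussian. Add independent Gaussian imaginary parts to $C$ and $C'$ to obtain $Z$ and $Z'$. By Jensen's inequality this can only increase the norm. Since $2\langle\re u,\re u'\rangle=\re(u^Tu'+u^T\overline{u'})$, it suffices to bound
\[
X(x):=\sum_k\rho_k(ZU^kHx)^T(Z'U^kHx)
\]
and the same sum with the second factor conjugated.

\emph{Step 2: expansion.} Rounding the eigenvalues of $U$ gives $U=(\sum_l\omega^lP_l)\exp(E/K_0)$, where $E$ is a function of $U$ and $\|E\|\le\pi$. Put $z_{l,q}:=ZP_lE^qHx$ and $z'_{l,q}:=Z'P_lE^qHx$. Expanding the exponential,
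\begin{equation}
X(x)=\sum_{q,q'\ge0}\frac1{q!\,q'!}\sum_{m\in\mathbb Z_{K_0}}\widehat\rho_{q+q'}(m)\sum_{l\in\mathbb Z_{K_0}}z_{l,q}^Tz'_{m-l,q'},
\label{eq:expand}
\end{equation}
where $\widehat\rho_r(m):=\sum_k\rho_k(k/K_0)^r\omega^{km}$. For the conjugated sum, replace $z'_{m-l,q'}$ by $\overline{z'_{l-m,q'}}$.

The function $2t^r\sin^2(\pi t)$ vanishes at $0$ and $1$ and is $(2r+2\pi)$-Lipschitz on $[0,1]$. Parseval's identity, applied to its cyclic differences, gives
\[
\sum_m|1-\omega^m|^2|\widehat\rho_r(m)|^2\le(2r+2\pi)^2/K_0^2 .
\]
We have $|\widehat\rho_r(0)|\le1$, and $|1-\omega^m|\ge4|m|/K_0$ for $|m|\le K_0/2$. By Cauchy--Schwarz,
\begin{equation}
\sum_m|\widehat\rho_r(m)|\le1+\frac{\pi}{\sqrt{48}}(2r+2\pi)\le r+5 .
\label{eq:wiener}
\end{equation}

\emph{Step 3: the inner sum.} Fix $q,q',m$. The rows of $Z$ are circularly symmetric complex Gaussian vectors, and the $P_l$ have orthogonal ranges. Hence the matrices $ZP_l$ are independent. Without changing the law of the inner sum in~\eqref{eq:expand}, we may use independent copies $Z_l,Z_l'$ in its $l$th term.

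The real and imaginary parts of $Z_lv$ are obtained by applying the real Gaussian matrix $C_l=[\re Z_l,\im Z_l]$ to $(\re v,-\im v)$ and $(\im v,\re v)$. The inner sum is therefore a combination, with unimodular coefficients, of four sums of the form $\sum_l\langle C_lB_lx,C_l'B_l'x\rangle$. Here the $B_l$ are real and
\[
\|B_lx\|_2=\|P_lE^qHx\|_2\le11\pi^q\|P_lx\|_2 .
\]
The $B_l'$ obey the same bound with $q'$, after a permutation of the indices. Divide $B_l$ by $22\pi^q$ and $B_l'$ by $22\pi^{q'}$. Then~\eqref{eq:setting} holds on $\Sigma_S$ for each family, and also for the family obtained by stacking $B_l$ on $B_l'$. Since
\[
2\langle Cu,C'u'\rangle=\big(\|Cu+C'u'\|_2^2-\|u\|_2^2-\|u'\|_2^2\big)-\big(\|Cu\|_2^2-\|u\|_2^2\big)-\big(\|C'u'\|_2^2-\|u'\|_2^2\big),
\]
three applications of Theorem~\ref{thm:com} bound the norm of the inner sum by $c\pi^{q+q'}\phi(\min(D_1,D_3))$. The lemma follows from~\eqref{eq:expand}, \eqref{eq:wiener}, and the convergence of $\sum_{q,q'}\pi^{q+q'}(q+q'+5)/(q!\,q'!)$. \done

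\subsubsection{Implications for the RIP}

It remains to realize the matrix of Lemma~\ref{lem:bands} by a filter and to normalize its expectation.

\textbf{Proof of Theorem~\ref{thm:ident}}
In case (U) let $K_0=K$. In case (S) let $t=\lceil110\log(440/\delta)\rceil$ and $K_0=\lfloor K/2t\rfloor$. If $K_0<6$, either hypothesis gives $M\ge c\delta^{-2}(L+\log(2/\nu))$. We then keep only $y_0$ and apply Theorem~\ref{thm:indep} with $\Omega=\{0\}$. Assume from now on that $K_0\ge6$.

In case (U) take $H=I$. Each $U^k$ is a real polynomial of degree $k$ in $A$, so $\Psi$ is a filtered observability matrix. Moreover, $\E\|\Psi x\|_2^2=\|x\|_2^2$.

In case (S) we have $\re(U^k)=T_k(\tA)$. Let $W:=\sum_k\rho_kT_k^2$. We claim that $1/110\le W\le1$ on $[-1,1]$. The upper bound is clear. For the lower bound, note that $T_k^2+T_{2k}^2=u+(2u-1)^2\ge7/16$, where $u=T_k^2$. At least $K_0/12$ integers $k$ lie in $[K_0/6,K_0/3]$, and for each of them $\rho_k,\rho_{2k}\ge1/(2K_0)$. No index is used more than twice, so $W\ge7/768>1/110$.

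Truncate the binomial series of $W^{-1/2}$ by setting
\[
\chi:=\sum_{l<t}\binom{2l}{l}4^{-l}(1-W)^l,\qquad H:=\chi(\tA).
\]
On $[-1,1]$ we have $0\le\chi\le W^{-1/2}\le11$ and
\[
0\le1-\chi^2W\le2(W^{-1/2}-\chi)\le220(109/110)^t\le\delta/2 .
\]
The polynomials $T_k\chi$ have degree below $2tK_0\le K$, so $\Psi$ is again a filtered observability matrix. For unit vectors $x$, the expectation $\E\|\Psi x\|_2^2=x^T(\chi^2W)(\tA)x$ is within $\delta/2$ of one.

In both cases, an arc of length $2\pi/K_0$ is covered by $\lceil K/K_0\rceil$ arcs of length $2\pi/K$. Hence $\eta\le2\mu/K_0\le c\mu_\delta/K$. Apply Lemma~\ref{lem:bands} with $p=\log(e/\nu)$, using $D_1$ under (a) and $D_3$ under (b). The $L^p$ norm is at most $\delta/(2e)$, and Markov's inequality finishes the proof. \done

\section{Case Study: Measurement Thresholds in a Diffusion Process}
\label{sec:diff}

\subsection{System Model}

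Let $\Delta\succeq0$ be the graph Laplacian of the grid $\{1,\dots,n\}^d$, let $N=n^d$, and let
\[
A=I-h\Delta,\qquad0<h\le1/(4d),\qquad\Omega=\{0,\dots,K-1\}.
\]
The simulations in~\cite{swv} use this model with $d=2$ and $h=0.1$. Constants $c_d$ depend only on $d$.

\begin{theorem}
\label{thm:diff}
Let the measurement matrices be Gaussian, and suppose that
\begin{equation}
S\ge\max\big(K,(2d+1)^d\big),\qquad(4K)^{d+1}S\le\sqrt N .
\label{eq:size}
\end{equation}
Define
\[
M_*:=\begin{cases}
L/\min(K,1/h)&\text{for independent }C_k,\\
L/K&\text{for identical }C_k\text{ and }d\ne2,\\
L\log(eK)/K&\text{for identical }C_k\text{ and }d=2.
\end{cases}
\]
There is $c_d\ge1$ with the following properties. If $M\ge c_dM_*$, recovery succeeds with probability at least $1-1/N$. If $M\le M_*/c_d$, it fails with probability at least $1-2N^{-1/(400c_d)}$.
\end{theorem}
\textbf{Proof} See Sections~\ref{sec:upper} and~\ref{sec:lower}. \done

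For example, fix $h$ and let $K=S=\lfloor N^{1/(2d+5)}\rfloor$ with $N$ large. Independent measurement matrices then need order $S\log N$ sensors. A time-invariant matrix needs only order $\log N$, or order $\log^2N$ in the plane. When recovery fails, no left multiple of $\ok$ has the RIP of order $2S$ with $\delta<\sqrt2-1$, even if the multiplier depends on the $C_k$.

We will use that~\eqref{eq:size} implies $n\ge4K$ and $\frac12\log N\le M_*\le L$.

\subsection{Diffusion and its Spectral Coherence}
\label{sec:upper}

For independent $C_k$, take unit weights in Theorem~\ref{thm:indep}. Since $0\preceq\Delta\preceq4dI$, we have $\beta=1$ and
\[
K_*\ge\sum_{k<K}(1-4dh)^{2k}\ge\min(K,1/h)/c_d .
\]
Condition (b), with $\delta=1/2$ and $\nu=1/N$, gives the claim.

For identical $C_k$, write $A=(1-2dh)I+2dh\tA$ with $\tA=I-\Delta/(2d)$. The eigenvalues of $\tA$ are $d^{-1}\sum_i\cos(\pi l_i/n)$, $0\le l_i<n$. Its orthonormal eigenvectors are products of cosines, with squared entries at most $2^d/N$. Assume only that $K\le n$. For $d=1$, an arc of length $2\pi/K$ contains at most $3n/K$ eigenvalues of $U$, so $\mu\le6$.

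For $d\ge2$, let $\sigma$ be the law of $d^{-1}\sum_i\cos\theta_i$, with the $\theta_i$ independent and uniform on $[0,\pi)$. Rounding the $\theta_i$ down to multiples of $\pi/n$ produces a uniformly chosen eigenvalue and changes the value by at most $\pi/K$. Hence
\[
\mu\le2^dK\sup_\lambda\sigma([\lambda,\lambda+4\pi/K]).
\]
The density of $\cos\theta_i$ lies in $L^{3/2}$. By Young's inequality its triple convolution is bounded, so $\mu\le c_d$ for $d\ge3$.

For $d=2$, the sum-to-product formula shows that $\sigma$ is also the law of $\cos\theta_1\cos\theta_2$. Its density on $(-1,1)$ is therefore
\begin{equation}
\frac2{\pi^2}\int_{|\lambda|}^1\frac{dt}{\sqrt{(1-t^2)(t^2-\lambda^2)}}
=\frac2{\pi^2}\int_0^{\pi/2}\frac{d\varphi}{\sqrt{\cos^2\varphi+\lambda^2\sin^2\varphi}}
\asymp\log\frac e{|\lambda|}.
\label{eq:dos}
\end{equation}
This is the classical van Hove singularity of the square lattice, and it gives $\mu\le c\log(eK)$.

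Now apply Theorem~\ref{thm:ident}(a) with sparsity $2S$, $\delta=2/5$, and $\nu=1/N$. Its second condition holds because $M_*\ge\frac12\log N$. This proves the first assertion of Theorem~\ref{thm:diff}. \done

Outside the range~\eqref{eq:size}, Theorem~\ref{thm:ident}(b) shows that a single sensor suffices, with probability at least $1-1/N$, whenever $c_dS\log^5(2N)\le K\le n$.

\subsection{Failure of State Recovery Below the Threshold}
\label{sec:lower}

We use the $\ell_1$ quotient property~\cite{woj}, in the form of~\cite[Theorem 11.19]{fr}. Let $G$ be an $m\times N'$ matrix of independent standard normal entries, with $N'\ge2m$. With probability at least $1-e^{-m/100}$, every $b\in\R^m$ equals $Gz$ for some $z$ with $\|z\|_1\le34\|b\|_2/\sqrt{\log(eN'/m)}$.

\begin{lemma}
\label{lem:fail}
Let the $C_k$ be Gaussian, either independent or identical, and let $F$ be invertible. Suppose that $N'\ge2MK$ columns of $\Psi$ form a matrix of independent $\mathcal N(0,1/M)$ entries. Fix $x\ne0$ and put $R^2:=\E\|\Psi x\|_2^2$. If
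\begin{equation}
170^2MR^2<\|x\|_1^2\log(eN'/MK),
\label{eq:fail}
\end{equation}
then, with probability at least $1-2e^{-M/100}$, $x$ does not solve~\eqref{eq:bp} for $x_0=x$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:fail}}
The vector $\Psi x$ consists of $M$ independent, identically distributed centered Gaussian vectors, one for each sensor. Its covariance therefore has norm at most $R^2/M$. By Gaussian concentration, $\|\Psi x\|_2\le5R$ with probability at least $1-e^{-8M}$. The quotient property, with $b=\sqrt M\,\Psi x$, gives $z$ with $\Psi z=\Psi x$ and $\|z\|_1<\|x\|_1$. Since $F$ is invertible, $\ok z=\ok x$. \done

We now prove the second assertion of Theorem~\ref{thm:diff}. Removing sensors preserves failure, so we may take $M=\lfloor M_*/c_d\rfloor\ge(\log N)/(4c_d)$. Lemma~\ref{lem:fail} then gives the stated probability.

Let $J$ be the set of vertices with all coordinates in $\{K,3K,\dots,(2\lfloor n/2K\rfloor-1)K\}$, and let $N'=|J|$. For $j\in J$ and polynomials $q$ of degree below $K$, the vector $q(A)e_j$ is the same as on the infinite lattice $\mathbb Z^d$. These vectors have disjoint supports for different $j$. By~\eqref{eq:size},
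\begin{equation}
\frac{N'}{MK}\ge\frac{N/(4K)^d}{KS\log(eN)}\ge\frac{4\sqrt N}{\log(eN)}\ge N^{1/4}\ge2 .
\label{eq:many}
\end{equation}
Put $s:=\lfloor S/(2d+1)^d\rfloor\ge1$. Below, the constants implied by $\lesssim$ depend only on $d$ and are fixed before $c_d$.

\subsubsection{Independent Measurement Matrices}

For $j\in J$, the norm $s_k:=\|A^ke_j\|_2$ does not depend on $j$. Thus $F=\operatorname{diag}(1/s_k)$ satisfies the hypothesis of Lemma~\ref{lem:fail}. The vector $A^ke_j$ is the law of a lazy random walk with mean squared displacement $2dhk$. At least half of its mass lies within distance $2\sqrt{dhk}$ of $j$, so Cauchy--Schwarz gives $s_k^{-2}\lesssim(1+hk)^{d/2}$.

Let $y$ carry the checkerboard signs on any $s$ vertices and vanish elsewhere. The vector $x:=\Delta^dy$ is $S$-sparse. Adjacent entries of $y$ have nonpositive product, so $y^T\Delta y\ge s$. Jensen's inequality for the spectral measure of $y$ then gives $\|x\|_1\ge y^T\Delta^dy\ge s$. Also,
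\[
\|A^kx\|_2\le\sqrt s\max_{0\le\lambda\le4d}\lambda^de^{-hk\lambda}\lesssim\sqrt s\,(1+hk)^{-d}.
\]
It follows that
\[
R^2=\sum_{k<K}s_k^{-2}\|A^kx\|_2^2\lesssim s\sum_{k<K}(1+hk)^{-3d/2}\lesssim s\min(K,1/h).
\]
By~\eqref{eq:many}, condition~\eqref{eq:fail} holds once $c_d$ is large enough.

\subsubsection{Identical Measurement Matrices}

For $d\ne2$ the claim follows from~\eqref{eq:universal}. Let $d=2$, and let $q_0,\dots,q_{K-1}$ be the orthonormal polynomials of $\sigma$. On $\mathbb Z^2$, $\sigma$ is the spectral measure of $\tA$ at a vertex. Hence the vectors $q_k(\tA)e_j$, for $k<K$ and $j\in J$, are orthonormal. The filter that produces the blocks $Cq_k(\tA)$ therefore satisfies the hypothesis of Lemma~\ref{lem:fail}.

Put $\Lambda(\lambda):=(1-\lambda^2)^2\sum_{k<K}q_k(\lambda)^2$ and $\epsilon:=K^{-1/4}$. We claim that
\begin{equation}
\Lambda\lesssim K\ \text{ on }[-1,1],\qquad\Lambda\lesssim K/\log(eK)\ \text{ on }[-\epsilon,\epsilon].
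\label{eq:christoffel}
\end{equation}
The sum $\sum_kq_k(\lambda)^2$ is the maximum of $q(\lambda)^2$ over polynomials of degree below $K$ with $\int q^2d\sigma=1$. For such $q$, the function $f(\theta):=q(\cos\theta)\sin^2\theta$ is a trigonometric polynomial of degree at most $K+1$. By~\eqref{eq:dos},
\[
\int_{-\pi}^\pi f(\theta)^2\log(e/|\cos\theta|)\,d\theta\lesssim1 .
\]
Reproduce $f$ with the Dirichlet kernel $\mathcal D$ of degree $K+1$ and apply Cauchy--Schwarz:
\[
f(\theta_0)^2\lesssim\int_{-\pi}^\pi\frac{\mathcal D(u)^2}{\log(e/|\cos(\theta_0+u)|)}\,du .
\]
The integral of $\mathcal D^2$ is $2\pi(2K+3)$, which gives the first bound. If $|\cos\theta_0|\le\epsilon$ and $|u|\le\epsilon$, the denominator is at least $\log(e/2\epsilon)\gtrsim\log(eK)$. The range $|u|>\epsilon$ contributes $\lesssim1/\epsilon$, because $|\mathcal D(u)|\le\pi/|u|$. This proves~\eqref{eq:christoffel}.

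We need a sparse vector whose spectrum lies near zero. Take the alternating diagonal segment
\[
y:=\sum_{i=1}^s(-1)^ie_{(i+3,i+3)},\qquad x:=(I-\tA^2)y .
\]
By~\eqref{eq:size} it stays away from the boundary. The contributions of consecutive points to $\tA y$ cancel, leaving four entries equal to $\pm1/4$. Thus $\|\tA y\|_2^2=1/4$, the vector $x$ has at most $s+16\le S$ nonzero entries, and $\|x\|_1\ge y^Tx=s-1/4$.

The spectral mass of $y$ outside $[-\epsilon,\epsilon]$ is at most $\|\tA y\|_2^2/\epsilon^2=\sqrt K/4$. Using~\eqref{eq:christoffel} and $K\le S\le50s$, we obtain
\[
R^2=y^T\Lambda(\tA)y\lesssim\frac{Ks}{\log(eK)}+K^{3/2}\lesssim\frac{Ks}{\log(eK)} .
\]
By~\eqref{eq:many}, condition~\eqref{eq:fail} again holds once $c_d$ is large enough. This completes the proof of Theorem~\ref{thm:diff}. \done

\appendix

\subsection{A Gaussian Width Bound}

The following lemma is the reason that $\log K$ enters $D_1$ additively.

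\begin{lemma}
\label{lem:width}
Assume~\eqref{eq:setting}. Let $g_1,\dots,g_K$ be independent standard Gaussian vectors, and put $Y:=\sup_{x\in T}(\sum_k\langle g_k,B_kx\rangle^2)^{1/2}$. Then
\[
\E Y\le c\Big(\sqrt{\eta s\log(eN/s)}+\sqrt{\log(2K)}\Big).
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:width}}
We may assume that $T$ is finite. Write $\gamma$ for the standard Gaussian law, $\KL$ for relative entropy, and $I(\cdot\,;\cdot)$ for mutual information. Talagrand's transportation inequality~\cite{t96} states that any law $\varrho$ has a coupling $u\sim\varrho$, $v\sim\gamma$ with $\E\|u-v\|_2^2\le2\KL(\varrho\|\gamma)$. In particular, the mean of $\varrho$ has squared norm at most $2\KL(\varrho\|\gamma)$.

\emph{Step 1: fixing a profile.} For $a_1\ge\dots\ge a_K\ge0$ define
\[
Y_a:=\max_{x,\tau,\epsilon}\sum_ia_i\epsilon_i\langle g_{\tau(i)},B_{\tau(i)}x\rangle,
\]
where $x\in T$, $\tau$ is a permutation, and the $\epsilon_i$ are signs. Then $Y=\sup_{\|a\|_2\le1}Y_a$. Also, $Y_a$ increases with $a$, and $|Y_a-Y_{a'}|\le\|a-a'\|_2Y$.

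Replacing $a_i$ by $a_{2^l}$ for $2^l\le i<2^{l+1}$ increases $a$ and at most doubles $\|a\|_2^2$. The profiles in the unit ball that are constant on these blocks lie in a space of dimension at most $1+\log_2K$. They therefore contain a $1/2$-net $\mathcal A$ of size at most $(2K)^3$. Hence $Y\le\sqrt2(\max_{\mathcal A}Y_a+Y/2)$, and so $Y\le5\max_{\mathcal A}Y_a$. By~\eqref{eq:setting}, each $Y_a$ with $a\in\mathcal A$ is a $1$-Lipschitz function of $g=(g_k)$. Gaussian concentration gives
\begin{equation}
\E Y\le5\max_{a\in\mathcal A}\E Y_a+5\sqrt{6\log(2K)} .
\label{eq:net}
\end{equation}

\emph{Step 2: the cost of sorting.} Fix $a\in\mathcal A$, and let $(x,\tau,\epsilon)$ be a maximizer chosen measurably from $g$. Put
\[
u_i:=\epsilon_ig_{\tau(i)},\qquad\mathcal G_i:=(\tau(1),u_1,\dots,\tau(i-1),u_{i-1},\tau(i)),\qquad
\kappa_i:=\E\,\KL\big(\mathrm{Law}(u_i\mid\mathcal G_i)\,\|\,\gamma\big).
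\]
For distinct indices $k_1,\dots,k_r$ and a Borel set $\mathcal B$, a union bound over signs gives
\[
\mathbf P\{\tau(i)=k_i\text{ for }i\le r,\ (u_1,\dots,u_r)\in\mathcal B\}\le2^r\gamma^{\otimes r}(\mathcal B).
\]
So $(\tau(i),u_i)_{i\le r}$ has density at most $(2K)^r$ with respect to the law of independent uniform indices and independent Gaussian vectors. The chain rule yields $\sum_{i\le r}\kappa_i\le r\log(2K)$ for every $r$. Since $a_i^2$ is nonincreasing, summation by parts gives
\begin{equation}
\sum_ia_i^2\kappa_i\le\log(2K).
\label{eq:sort}
\end{equation}

Apply the transportation inequality conditionally on $\mathcal G_i$, with a measurable choice of optimal couplings. This produces $v_i$, a function of $(\mathcal G_i,u_i)$ and fresh randomness, such that $\mathrm{Law}(v_i\mid\mathcal G_i)=\gamma$ and $\E\|u_i-v_i\|_2^2\le2\kappa_i$. By Cauchy--Schwarz, \eqref{eq:setting}, and~\eqref{eq:sort},
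\begin{equation}
\E\sum_ia_i\langle u_i-v_i,B_{\tau(i)}x\rangle\le\Big(2\sum_ia_i^2\kappa_i\Big)^{1/2}\Big(\E\sum_k\|B_kx\|_2^2\Big)^{1/2}\le\sqrt{2\log(2K)} .
\label{eq:drift}
\end{equation}

\emph{Step 3: the cost of one coordinate.} Using further independent randomness, set $z=\sqrt s\,\mathrm{sign}(x_j)e_j$ with probability $p_j=|x_j|/\sqrt s$, and $z=0$ with the remaining probability. Then $\E[z\mid g]=x$ and $\|B_kz\|_2\le\sqrt{\eta s}$ for all $k$.

Compare the conditional law of $z$ with the law that puts mass $1/2$ at zero and $1/(4N)$ at each $\pm\sqrt s\,e_j$. Using $\log t\le t/e$ and $s\sum_jp_j^2\le1$, we get
\[
I(z;g)\le\log2+\E\sum_jp_j\log(2Np_j)\le\log(4N/s)+1/e\le\log(6N/s).
\]
Let $\iota_i:=I(z;u_i\mid\mathcal G_i)$. The chain rule gives $\sum_i\iota_i\le I(z;g)$. Given $(\mathcal G_i,u_i)$, the variables $z$ and $v_i$ are independent. Since $\mathrm{Law}(v_i\mid\mathcal G_i)=\gamma$, the bound on means and data processing give
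\[
\E\big\|\E[v_i\mid\mathcal G_i,z]\big\|_2^2\le2I(z;v_i\mid\mathcal G_i)\le2\iota_i .
\]
The variables $z$ and $v_i$ are also independent given $g$, and $\tau(i)$ is determined by $\mathcal G_i$. Therefore
\[
\E\sum_ia_i\langle v_i,B_{\tau(i)}x\rangle=\sum_ia_i\E\langle v_i,B_{\tau(i)}z\rangle\le\sqrt{2\eta s}\sum_ia_i\sqrt{\iota_i}\le\sqrt{2\eta s\log(6N/s)} .
\]
Adding~\eqref{eq:drift} bounds $\E Y_a$, and~\eqref{eq:net} completes the proof. \done

\subsection{Proof of Theorem~\ref{thm:com}}

\emph{The bound with $D_1$.} We use two known results. First, the process
\[
X_k(v):=\sqrt M\big(\|C_kv\|_2-\|v\|_2\big)
\]
satisfies $\|X_k(v)-X_k(v')\|_{\psi_2}\le c\|v-v'\|_2$~\cite[Theorem 1.3]{lmpv}. Second, let $X$ be any process with such increments and $X(0)=0$, on a subset $V\ni0$ of the Euclidean unit ball. Generic chaining and the majorizing measure theorem~\cite{t14} give
\begin{equation}
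\big\|\sup_{v\in V}|X(v)|\big\|_{L^p}\le c\big(\E\sup_{v\in V}\langle g,v\rangle+\sqrt p\big),
\label{eq:compare}
\end{equation}
where $g$ is a standard Gaussian vector.

Put $\overline X_k:=X_k-\E X_k$ and $X(v_1,\dots,v_K):=\sum_k\overline X_k(v_k)$. The summands are independent and centered, so $X$ has increments of the required kind. Take
\[
V:=\{(a_kB_kx)_k:\ x\in T,\ a_k\ge0,\ \|a\|_2\le1\}.
\]
Then $\E\sup_V\langle g,v\rangle\le\E Y$. Each $\overline X_k$ is positively homogeneous, so
\[
\Big(\sum_k\overline X_k(B_kx)^2\Big)^{1/2}\le\sqrt2\sup_V|X|\qquad(x\in T).
\]
Moreover, $\sum_k(\E X_k(B_kx))^2\le c\sum_k\|B_kx\|_2^2\le c$. By the triangle inequality in $\R^K$,
\[
\Xi:=\sup_{x\in T}\Big|\Big(\sum_k\|C_kB_kx\|_2^2\Big)^{1/2}-\Big(\sum_k\|B_kx\|_2^2\Big)^{1/2}\Big|\le\frac{\sqrt2\sup_V|X|+c}{\sqrt M}.
\]
Lemma~\ref{lem:width} and~\eqref{eq:compare} give $\|\Xi\|_{L^{2p}}\le c\sqrt{D_1/M}$. The supremum in the theorem is at most $2\Xi+\Xi^2$, and the claim follows.

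\emph{The bounds with $D_2$ and $D_3$.} These follow the method of~\cite{kmr,eyrw}. Let $\xi$ have independent sub-Gaussian entries with mean zero and variance one. Let $\mathcal V$ be a set of matrices with Frobenius norm at most one. Integrating the tail bound of~\cite[Theorem 3.1]{kmr} gives
\[
\Big\|\sup_{V\in\mathcal V}\big|\|V\xi\|_2^2-\E\|V\xi\|_2^2\big|\Big\|_{L^p}\le c(\Gamma+\Gamma^2),\qquad
\Gamma:=\gamma_2(\mathcal V,\|\cdot\|)+\sqrt p\sup_{V\in\mathcal V}\|V\|,
\]
where $\gamma_2$ is Talagrand's functional. In our setting $(C_kB_kx)_k=V_x\xi$, with $V_x$ linear in $x$. We have $\|V_x\|_F\le1$ on $T$ and $\|V_x\|=\|x\|_B/\sqrt M$, where $\|x\|_B:=\max_k\|B_kx\|_2$. It suffices to show that $M\Gamma^2\le cD$.

For $D_2$, use $\|x\|_B\le\sqrt\beta\|x\|_2$. The majorizing measure theorem and Lemma~\ref{lem:width}, with $K=1$ and $B_1=I$, give $\gamma_2(T,\|\cdot\|_2)\le c\sqrt{s\log(eN/s)}$, as required.

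For $D_3$, note that $\|x\|_B\le\sqrt{\eta s}\|x\|_2$ for $s$-sparse $x$. Let $\mathcal N(u)$ be the covering number of $T$ in $\|\cdot\|_B$ at radius $u\le\sqrt{\eta s}$. A volume estimate on each support gives
\[
\log\mathcal N(u)\le s\log(eN/s)+s\log(1+2\sqrt{\eta s}/u).
\]
A second estimate comes from Maurey's empirical method. For fixed $x\in T$, average $m$ independent copies of the vector $z$ from Step 3 above. By symmetrization and the Kahane--Khintchine inequality, the expected $\|\cdot\|_B$-distance of this average from $x$ is at most $c\sqrt{\eta s\log(2K)/m}$. There are at most $(2N+1)^m$ possible averages, so
\[
\log\mathcal N(u)\le c\,\eta s\,u^{-2}\log(2K)\log(2N).
\]
In Dudley's entropy integral, use the first estimate for $u\le\sqrt\eta$ and the second for $u>\sqrt\eta$. This gives
\[
\gamma_2(T,\|\cdot\|_B)\le c\log(2s)\sqrt{\eta s\log(2K)\log(2N)},
\]
and hence $M\Gamma^2\le cD_3$. \done

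\end{document}
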